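# DoG Off the Leash: Tight Rates for Untamed Distance over Gradients under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance over Gradients (DoG) is a tuning-free step size for SGD. Its near-optimal guarantee on unbounded domains is proved for a tamed variant with logarithmically smaller steps, while practice uses the untamed formula. We determine what the untamed formula guarantees in stochastic convex optimization with bounded gradients. If the first gradient is not too small, the worst-case error of the best of $T$ iterates is of order $(\log T)^{-\delta}$ at confidence $1-\delta$, and of order $1/\log\log T$ in expectation. The lower bound covers every average of the iterates, uses unit-norm gradients, and holds in a dimension that depends only on $\delta$. The standard averages do worse: on one fixed planar problem, their error is almost surely unbounded. Multiplying the step size by a constant $c<1$ restores convergence, at the exact worst-case rate $T^{-(1-c^2)/2+o(1)}$.

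## 1 Introduction

The best step size for stochastic gradient descent depends on the distance $d_0$ from the initial point to a minimizer, which is rarely known. Parameter-free methods try to match tuned SGD without this knowledge. One of the simplest is the DoG rule of Ivgi, Hinder and Carmon [1]:

$$
\eta_t=c\,\frac{\bar r_t}{\sqrt{G_t}},\qquad \bar r_t=\max\Big\{r_\epsilon,\ \max_{i\le t}\|x_i-x_0\|\Big\},\qquad G_t=\sum_{i\le t}\|g_i\|^2. \tag{DoG}
$$

Here $g_i$ is the stochastic gradient at $x_i$ and $r_\epsilon$ is a small initial movement. The prescribed multiplier is $c=1$.

Ivgi et al. prove a high-probability rate of $\tilde O(T^{-1/2})$ in two situations. It holds for DoG on the event that $\bar r_T=O(d_0)$. It also holds, with no such proviso, for T-DoG, which divides the steps by logarithmic factors. Their experiments favor the untamed rule and indicate that T-DoG would perform poorly.

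**The question.** How much of the guarantee survives with neither the proviso nor the taming? The example of instability in [1] does not answer this. It needs dimension at least $T$, and its initial point already has error at most $d_0/\sqrt T$.

### 1.1 Summary of results

**The rate of the best iterate.** We show that DoG finds a point of error $O((\log T)^{-\delta})$ with probability $1-\delta$, without assuming bounded iterates (Theorem 1). The constant depends on the norm of the first gradient, and some such dependence is necessary (Proposition 2).

The failure probability really does belong in the exponent. We construct an unconstrained problem on which, with probability at least $\delta$, every convex combination of the iterates has error $\Omega((\log T)^{-\delta})$ (Theorem 2). Reaching expected error $\varepsilon$ therefore takes $\exp\exp\Theta(1/\varepsilon)$ steps in the worst case. Tuned SGD takes $O(\varepsilon^{-2})$.

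**The behavior of the standard outputs.** On a fixed two-dimensional problem, $\log\eta_T$ is asymptotically normal with variance $\frac13\log T$. The error of each average considered in [1] then has limit superior $\infty$ almost surely (Theorem 3). For $c<1$, the same problem and a general upper bound (Proposition 1) identify the worst-case rate as $T^{-(1-c^2)/2+o(1)}$. No constant multiplier $c\le1$ can replace the taming.

## 2 Rate Derivation

We first give a heuristic account of the rate, which the proofs do not use. Take $c=1$, unit-norm gradients and $d_0\approx r_\epsilon\approx1$. Expanding $\|x_{t+1}-x_0\|^2$ suggests that

$$
\log\eta_t+\frac{\|x_t-x_0\|^2}{2\bar r_t^2}\quad\text{changes by about}\quad-\frac{\langle g_t,x_t-x_0\rangle}{\bar r_t\sqrt t}.
$$

The second-order growth of the distance cancels the growth of $\sqrt{G_t}$, and this happens only at $c=1$.

Now measure time by $\log t$. Noise along $x_t-x_0$ gives $\log\eta_t$ a variance of order one per unit time, while orthogonal noise gives it none. An optimality gap $\kappa$ produces a drift of only $-\kappa/\eta_t$.

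Thus $\log(\eta_t/\kappa)$ is the fortune in a nearly fair game, starting from $\log(1/\kappa)$. If the fortune falls to zero, the step size is small enough to close the gap. If it reaches $\log\log T$, the oracle can switch to orthogonal noise, and the drift is too weak to matter before time $T$. The second outcome has probability about $\log(1/\kappa)/\log\log T$. Setting this equal to $\delta$ gives $\kappa=(\log T)^{-\delta}$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Problem setting.** We study the iteration $x_{t+1}=\mathrm{Proj}_{\mathcal X}(x_t-\eta_tg_t)$ with step sizes (DoG) and $c\in(0,1]$. Each $g_t$ is a fresh draw from an oracle $\mathcal G(x_t)$ whose law depends only on the query point.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^m$ is closed and convex. The function $f:\mathcal X\to\mathbb R$ is convex and attains its minimum $f_\star$ at $x_\star$.

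**Assumption 2.** For all $x$, we have $\mathbb E\,\mathcal G(x)\in\partial f(x)$ and $\|\mathcal G(x)\|\le1$ almost surely.

**Assumption 3.** For some $\gamma\in(0,1]$, we have $\|g_0\|\ge\gamma$ almost surely.

The bound of one is a normalization, since rescaling the gradients leaves the iterates unchanged. We call the oracle *unit-norm* if $\|\mathcal G(x)\|=1$ always. In that case $\gamma=1$ and

$$
\eta_t=\theta_t\bar r_t,\qquad \theta_t:=\frac{c}{\sqrt{t+1}},\qquad \bar r_t\le\bar r_{t+1}\le(1+\theta_t)\bar r_t. \tag{1}
$$

**Notation.** We write $\log_+u=1+\log u$, and $\mathbb E_t$ for expectation given $g_0,\dots,g_{t-1}$. Let

$$
d_t=\|x_t-x_\star\|,\qquad D=\max\{d_0,r_\epsilon\},\qquad \rho_t=D+\max_{i\le t}d_i.
$$

The triangle inequality gives $\bar r_t\le\rho_t\le\bar r_t+2D$. The error of the best possible average is

$$
\mathrm{err}_T=\min\{f(x)-f_\star:\ x\in\mathrm{conv}(x_0,\dots,x_T)\}.
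$$

**The output of DoG.** Ivgi et al. analyze $\bar x_\tau$, where

$$
\bar x_t=\frac{\sum_{i<t}\bar r_ix_i}{\sum_{i<t}\bar r_i},\qquad Q_t=\sum_{i<t}\frac{\bar r_i}{\bar r_t},\qquad \tau\in\arg\max_{t\le T}Q_t.
$$

Their Lemma 3 gives

$$
\tau\ge Q_\tau\ge\frac1e\Big(\frac{T}{\log_+(\bar r_T/r_\epsilon)}-1\Big). \tag{2}
$$

Their Proposition 1 gives, with probability at least $1-\delta$,

$$
f(\bar x_\tau)-f_\star=O\Big(\frac{(d_0+\bar r_T)\sqrt T}{c\,Q_\tau}\log\frac{60\log(6T)}{\delta}\Big). \tag{3}
$$

### 3.2 Optimality gap bounds without bounded iterates

Both upper bounds use a potential that tracks $\log\rho_t$. For $t\ge1$, define

$$
V_t=\Psi(d_t,\rho_t)+\frac1{\sqrt{G_{t-1}}},\qquad \Psi(d,\rho)=\log\rho+\frac{d^2}{2\rho^2}+\frac{2D}{\rho}.
$$

Then $\log\rho_t\le V_t\le\log\rho_t+\frac52+\frac1\gamma$. Define also

$$
\tilde\eta_t=\frac{c\,\bar r_t}{\sqrt{G_{t-1}}},\qquad X_t=-\frac{\tilde\eta_t\langle g_t,x_t-x_\star\rangle}{\rho_t^2}.
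$$

Since $\tilde\eta_t$ does not depend on $g_t$, convexity gives $\mathbb E_tX_t\le-\tilde\eta_t(f(x_t)-f_\star)/\rho_t^2$.

**Lemma 1 (Potential bound).** *Under Assumptions 1–3, for all $t\ge1$,*

$$
V_{t+1}-V_t\le X_t+\frac{\eta_t^2\|g_t\|^2}{2\rho_t^2}\le X_t+\frac{c^2}2\log\frac{G_t}{G_{t-1}}.
$$

*Proof.* For $D\le\rho\le d+D$ we have $\rho\,\partial_\rho\Psi=1-d^2/\rho^2-2D/\rho\le0$. Since $\rho_{t+1}=\max\{\rho_t,d_{t+1}+D\}$, it follows that $\Psi(d_{t+1},\rho_{t+1})\le\Psi(d_{t+1},\rho_t)$. Projection is nonexpansive, so

$$
\Psi(d_{t+1},\rho_t)-\Psi(d_t,\rho_t)\le\frac{\eta_t^2\|g_t\|^2-2\eta_t\langle g_t,x_t-x_\star\rangle}{2\rho_t^2}.
$$

Replacing $\eta_t$ by $\tilde\eta_t$ in the linear term costs at most $(\tilde\eta_t-\eta_t)d_t/\rho_t^2\le G_{t-1}^{-1/2}-G_t^{-1/2}$. This proves the first inequality. The second uses $\bar r_t\le\rho_t$ and $\|g_t\|^2/G_t\le\log(G_t/G_{t-1})$. ∎

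The next proof turns Lemma 1 into a nonnegative supermartingale. When the step size is large, we charge the quadratic term to the growth of $G_t$. When it is small, we charge it to the optimality gap.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $c=1$, and $T\ge\max\{3,(D/r_\epsilon)^8\}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{err}_T\le\min_{t\le T}f(x_t)-f_\star\le\frac{48\,e^{5/\gamma}D}{(\log T)^{\delta}}.
$$

*Proof.* Let $\kappa=De^{5/\gamma}(48/\log T)^\delta$. Since $f(x_0)-f_\star\le D$, we may assume $\kappa\le D$, which implies $\log T\ge48$. Let $\nu$ be the first $t\ge1$ with $f(x_t)-f_\star\le\kappa$. Define

$$
U_t=V_t-\log(\kappa\sqrt{G_0})-\frac12\sum_{s=1}^{t-1}\mathbf 1\{\eta_s>\kappa\}\log\frac{G_s}{G_{s-1}}.
$$

We claim that

$$
U_t\ge\max\Big\{0,\ \log\frac{\rho_t}{\kappa\sqrt{G_{t-1}}}\Big\}. \tag{4}
$$

The second bound follows by dropping the indicators. For the first, let $s$ be the last index in the sum with $\eta_s>\kappa$. The two subtracted terms then total at most $\log(\kappa\sqrt{G_s})<\log\bar r_s\le V_t$. If there is no such index, they total at most $\log D\le V_t$.

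Put $a_t=\kappa\tilde\eta_t/(2\rho_t^2)$. Apply the first inequality of Lemma 1 when $\eta_t\le\kappa$, and the second otherwise. In both cases $U_{t+1}-U_t\le X_t+a_t$. For $t<\nu$ we have $\mathbb E_tX_t\le-2a_t$. Hence, with $S_t=\sum_{s=1}^{t-1}\min\{a_s,1\}$, the process $U_t+S_t$ stopped at $\nu$ is a nonnegative supermartingale.

Since $\rho_1\le3D$, its initial value is at most $\log(D/\kappa)+5/\gamma=\delta M$, where $e^M=(\log T)/48$. By Ville's inequality, with probability at least $1-\delta$,

$$
U_t+S_t\le M\quad\text{for all }t\le\nu. \tag{5}
$$

Next we show that $\min\{a_t,1\}\ge e^{-U_t}/(6t)$ for $t\ge\sqrt T$, using (4) and $G_{t-1}\le t$.

- If $\bar r_t\ge D$, then $\bar r_t\ge\rho_t/3$, so $a_t\ge\kappa/(6\rho_t\sqrt{G_{t-1}})\ge e^{-U_t}/(6t)$.
- Otherwise $\rho_t\le3D$, so $a_t\ge\kappa r_\epsilon/(18D^2\sqrt t)\ge1/(6t)$. The last step holds because $(3D^2/(\kappa r_\epsilon))^2\le T^{1/4}\log^2T\le\sqrt T$.

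On the event (5), every $t$ with $\sqrt T\le t<\nu$ therefore satisfies

$$
e^{-S_t}-e^{-S_{t+1}}\ge\tfrac12e^{-S_t}\min\{a_t,1\}\ge\frac{e^{-M}}{12t}.
$$

The left side sums to at most one. If $\nu>T$, the right side sums to more than $e^{-M}(\log T)/48=1$. So $\nu\le T$ on this event. ∎

The proof is valid conditionally on $g_0$. It therefore also shows that $\inf_tf(x_t)=f_\star$ almost surely on the event $g_0\ne0$.

For the output $\bar x_\tau$, the same potential gives the following bound, proved in Appendix B.1.

**Proposition 1.** *Under Assumptions 1–3, fix $c$, $\gamma$, $\delta$ and $D/r_\epsilon$. For all large $T$, with probability at least $1-2\delta$,*

$$
f(\bar x_\tau)-f_\star\le D\,T^{-(1-c^2)/2}\,e^{O(\sqrt{\log T})}.
$$

*The implied constant and the threshold on $T$ depend only on these four quantities.*

### 3.3 A matching lower bound

In this section $c=1$, $r_\epsilon\le1$, $T\ge3$ and $\delta\in(0,1]$. The oracle will be unit-norm, so $\eta_t$ is determined before $g_t$ is drawn.

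**The objective.** Let $v_1=r_\epsilon$ and $v_{t+1}=(1+\theta_t)v_t$, and let $n$ be the first index with $v_n\ge1$. Then $v_n\le2$. Since $v_t\ge r_\epsilon e^{\sqrt{t+1}-\sqrt2}$, we also have $\sqrt{n+1}\le2\log_+(1/r_\epsilon)$. Set

$$
\lambda_*=e^{14}(\log T)^\delta,\qquad \kappa=\frac{\theta_nv_n}{\lambda_*},\qquad \mu_j=\lambda_*^{(3/2)^j/2},\qquad J=\Big\lceil\log_{3/2}\frac2\delta\Big\rceil.
$$

The variable is $x=(v,y,q,z,w_1,\dots,w_J)$, with $v,y,q\in\mathbb R$ and $z,w_j\in\mathbb R^2$. At $x_0$ we have $y=1$, and all other coordinates vanish. Define

$$
f(x)=\max\Big\{0,\ \ 1+\kappa-v,\ \ \kappa y,\ \ \max_{1\le j\le J}\frac{\|w_j\|}{\mu_j}\Big\}.
$$

This function is convex and 1-Lipschitz, with $f_\star=0$ and $d_0\in[1,2]$.

The coordinate $v$ brings $\bar r_t$ up to one, and $z$ plays the game of Section 2. The blocks $w_j$ supply small subgradients at level $\kappa$, so that $y$ need not move. The coordinate $q$ labels the history.

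**The oracle.** While $v<1$, the oracle returns the gradient $-e_v$. This lasts until time $n$, when $\lambda_t:=\eta_t/\kappa$ equals $\lambda_*$. We say that *ruin* occurs if $\lambda_t<1000$ at some time $n\le t<T$. From time $n$ until ruin or time $T$, the oracle returns

$$
g_t=s_t-\sigma_t\,(p_t+\iota_te_q+\beta_th_t),
$$

where $\sigma_t$ is a fair random sign. The other ingredients are as follows.

*The mean $s_t$.* We maintain an active index $j$, equal to $0$ at time $n$. If $j=0$, then $s_t=\kappa e_y$. Otherwise $s_t$ is the gradient of $\|w_j\|/\mu_j$.

*The block noise $p_t$.* If $\lambda_t\le\mu_j^2/2$, the step *stays*. Then $p_t$ lies in block $j$, is orthogonal to $w_j$, and has $\|p_t\|^2=2/\lambda_t-\mu_j^{-2}$. Otherwise the step *switches*. Then $p_t$ lies in block $j+1$ and has norm $\mu_{j+1}/\lambda_t$, and $j+1$ becomes active. Step $n$ is a switch.

*The label noise $\iota_t$.* We choose $\iota_t>0$ with $\iota_t^2\le1/\lambda_t$ and $\iota_t|q_t|\le\kappa$. There are finitely many sign histories, and we process them in order of length. At each one we choose $\iota_t$ so that the labels $q_t\pm\eta_t\iota_t$ differ from all labels assigned so far.

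*The game noise $\beta_th_t$.* The vector $h_t$ is a unit vector in the $z$-plane, and $\beta_t\ge0$ makes $\|g_t\|=1$. A step *coasts* if we choose $h_t\perp z_t$. Let $n'=\max\{n,100\}$ and $\Lambda=10^4\log T$. Steps $n\le t<n'$ coast. From time $n'$ the steps *gamble*, meaning that $h_t$ is a fixed vector whose span contains $z_{n'}$. Gambling ends when $\lambda_t\ge\Lambda$, and all later steps coast.

Different histories lead to different points, so these rules define an oracle that depends only on the query point. At every other point we take a subgradient $s$ and return $s\pm\sqrt{1-\|s\|^2}\,e$, with a fair sign and a unit vector $e\perp s$.

Let $b_t=1/\mu_j$ if step $t$ switches from index $j$, and $b_t=0$ otherwise. Then $\sum_tb_t\le2/\mu_0<0.002$.

**Lemma 2 (Validity).** *Until ruin, the construction is well defined, and for all $t\ge n$,*

$$
s_t\in\partial f(x_t),\qquad y_{t+1}\ge\tfrac12,\qquad 1-\beta_t^2\le\frac3{\lambda_t}+4b_t.
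$$

We prove Lemma 2 in Appendix B.2. To bound the probability of ruin, we need a reverse form of Lemma 1. For $t\ge100$, let

$$
\Phi_t(z,r)=\log\frac{\theta_tr}{\kappa}+\Big(\frac12-\frac1{\sqrt t}\Big)\frac{\|z\|^2}{r^2}-\frac2{\sqrt t},\qquad B_t(z,r)=\frac{50\kappa}{\theta_tr}\Big(\cos\frac{\|z\|}r+\frac1{10}\Big).
$$

Write $\Phi_t$ and $B_t$ for their values at $(z_t,\bar r_t)$. Then

$$
-0.2\le\Phi_t-\log\lambda_t\le0.5,\qquad 0\le B_t\le55/\lambda_t. \tag{6}
$$

**Lemma 3 (Drift).** *Let $t\ge n'$ precede ruin.*

*(a) If step $t$ coasts, then $\Phi_{t+1}\ge\Phi_t-\dfrac{3\theta_t^2}{2\lambda_t}-b_t$.*

*(b) If step $t$ gambles, then $\mathbb E_t[\Phi_{t+1}+B_{t+1}]\ge\Phi_t+B_t-b_t$.*

*Proof.* Write $\theta=\theta_t\le0.1$ and $u=z_t/\bar r_t$. We first hold the radius at $\bar r_t$, so that $z_{t+1}/\bar r_t=u+\sigma_t\beta_t\theta h_t$. We have $\log(\theta_{t+1}/\theta)\ge-\theta^2/2$ and $t^{-1/2}-\theta\ge\theta^3/2$. Therefore

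$$
\Phi_{t+1}(z_{t+1},\bar r_t)-\Phi_t\ge(1-2\theta)\,\theta\beta_t\sigma_t\langle u,h_t\rangle-\frac{\theta^2}2(1-\beta_t^2).
$$

The first term vanishes when coasting and has mean zero when gambling. By Lemma 2, the subtracted term is at most $3\theta^2/(2\lambda_t)+b_t$.

When gambling, $u$ is parallel to $h_t$, so

$$
\mathbb E_tB_{t+1}(z_{t+1},\bar r_t)=\frac{50}{\lambda_t}\sqrt{1+\theta^2}\Big(\cos\|u\|\cos(\beta_t\theta)+\frac1{10}\Big)\ge B_t+\frac{3\theta^2}{2\lambda_t}.
$$

The inequality uses $\sqrt{1+\theta^2}\cos\theta\ge1-\theta^4/2$ and $\sqrt{1+\theta^2}\ge1+0.4\theta^2$.

It remains to check that raising the radius to $\bar r_{t+1}$ lowers neither potential. For $r\ge\bar r_t$, put $a=\|z_{t+1}\|/r\le1+\theta$. Then

$$
r\,\partial_r\Phi_{t+1}=1-(1-2\theta)a^2\ge0,\qquad r\,\partial_rB_{t+1}=-\frac{50\kappa}{\theta_{t+1}r}\Big(\cos a-a\sin a+\frac1{10}\Big).
$$

The first inequality completes (a). For $0.95\le a\le1.1$, the second expression is also nonnegative. For $a\le0.95$, the first is at least $0.09$ and the second is at least $-0.06$, because $\lambda_t\ge1000$. This completes (b). ∎

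**Theorem 2.** *Let $c=1$, $r_\epsilon\le1$, $T\ge3$ and $\delta\in(0,1]$. There is an unconstrained convex problem in dimension $O(\log_+\frac1\delta)$, with a unit-norm oracle and $d_0\in[1,2]$, such that with probability at least $\delta$,*

$$
\mathrm{err}_T\ge\frac{e^{-14}}{4\log_+(1/r_\epsilon)}\cdot\frac1{(\log T)^{\delta}}.
$$

*Proof.* If there is no ruin, all iterates have $y\ge\frac12$. Then $\mathrm{err}_T\ge\kappa/2$, which is at least the stated bound. We show that this happens with probability at least $\delta$.

By (1), $\lambda_t\ge\lambda_*/8>1000$ for $n\le t\le n'$, so we may assume $T>n'$. Let $\zeta$ be the first $t\ge n'$ at which $\lambda_t<1000$, or $\lambda_t\ge\Lambda$, or $t=T$.

Suppose that $\lambda_\zeta\ge\Lambda$. As long as $\lambda_t\ge\Lambda/10$, Lemma 3(a) bounds the total later decrease of $\Phi_t$ by $15(\log T)/\Lambda+0.002<0.01$. By (6) and induction, $\lambda_t\ge\Lambda/3>1000$ until time $T$. Thus ruin can occur only at time $\zeta$.

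Condition on the history up to $n'$, and let $P$ be the probability of no ruin. If $\lambda_{n'}\ge\Lambda$, then $P=1$. Otherwise $500\le\lambda_t\le2\Lambda$ for $n'\le t\le\zeta$. By Lemma 3(b), the process $\Phi_t+B_t+\sum_{s<t}b_s$ is a submartingale up to time $\zeta$. By (6), it stays within one of $\log\lambda_t$. Optional stopping gives

$$
\log\frac{\lambda_*}8-1\le P\log(2\Lambda)+(1-P)\log1000+1\le P\log\log T+\log(2\cdot10^4)+1.
$$

Since $\log\lambda_*=14+\delta\log\log T$ and $\log(16\cdot10^4)<12$, we obtain $P\ge\delta$. ∎

**Corollary 1.** *Fix $c=1$, $\gamma\in(0,1]$ and $r_\epsilon\le1$. Over all problems satisfying Assumptions 1–3 with $d_0\le2$,*

$$
\sup\ \mathbb E\,\mathrm{err}_T=\Theta\Big(\frac1{\log\log T}\Big)\quad\text{as }T\to\infty.
$$

*The same holds for the error of the best iterate.*

*Proof.* For the upper bound, integrate the quantile bound of Theorem 1 over $\delta\in(0,1)$. For the lower bound, take $\delta=1/\log\log T$ in Theorem 2. ∎

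**The first gradient matters.** Without a lower bound on $\|g_0\|$ there is no uniform rate at all, as we show in Appendix B.3.

**Proposition 2.** *Let $c=1$ and $r_\epsilon\le1$. For every $T$, some unconstrained problem with $d_0=1$ satisfies Assumptions 1 and 2 and has $\mathrm{err}_T=\Omega(1/\log_+(1/r_\epsilon))$ with probability at least $3/4$.*

### 3.4 Divergence on a fixed problem

The preceding instances depend on $T$. We now give one that does not. Let

$$
\mathcal X=\{(y,z)\in\mathbb R^2:y\ge0\},\qquad f(y,z)=y,\qquad x_0=(1,0),\qquad p(z)=\frac1{2\log^2(e+|z|)}.
$$

If $y>0$, the oracle returns $(1,0)$. If $y=0$, it returns $(\pm1,0)$ with probability $p(z)$ and $(0,\pm1)$ otherwise, with a fair sign. This is a valid unit-norm oracle, since zero is a subgradient at a minimizer. We call an outcome $(\pm1,0)$ at $y=0$ a *kick*.

Kicks are rare enough to leave the asymptotics of the step size unaffected. We prove the following in Appendix B.4.

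**Proposition 3 (Limit law).** *On this problem, for every $c\in(0,1]$ and $r_\epsilon>0$, almost surely*

$$
\log\eta_T=-\frac{1-c^2}2\log T+M_T+O(1).
$$

*Here $M$ is a martingale with $|M_{t+1}-M_t|\le\theta_t$. It satisfies $M_T/\sqrt{(c^2/3)\log T}\Rightarrow\mathcal N(0,1)$. Almost surely, $M_T=o(\log T)$ and $\limsup_TM_T/\sqrt{\log T}=\infty$.*

Kicks are nevertheless frequent enough to keep the averages nearly a full step away from the solution set.

**Theorem 3.** *On the same problem, let $\hat x_T$ be $\bar x_T$, or $\bar x_\tau$, or any average that gives weight $\Omega(1/T)$ to each $x_s$ with $T/2\le s<T$. Almost surely, for all large $T$,*

$$
f(\hat x_T)-f_\star\ge\frac{\eta_T}{(\log T)^{O(1)}}=T^{-(1-c^2)/2+o(1)}.
$$

*For $c=1$, we have $\limsup_Tf(\hat x_T)=\infty$ almost surely, and for every $a>0$,*

$$
\liminf_{T\to\infty}\ \mathbb P\Big(f(\hat x_T)-f_\star\ge e^{a\sqrt{(\log T)/3}}\Big)\ge\mathbb P\big(\mathcal N(0,1)>a\big).
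$$

The proof is in Appendix B.5. The third kind of average includes the uniform average and the polynomial-decay average used in the experiments of [1]. Theorem 3 also shows that the factor $e^{O(\sqrt{\log T})}$ in Proposition 1 cannot be removed.

## 4 Related Work

DoG grew out of the step size certificate of Carmon and Hinder [2], and the closest work to ours is [1]. The related DoWG [3] and U-DoG [4] methods likewise obtain their guarantees by bounding the domain or damping the steps. DADA [5] needs only constant damping, but it uses dual averaging and exact gradients. We know of no earlier convergence rate, or matching lower bound, for untamed DoG with noisy gradients on unbounded domains.

Carmon and Hinder [6], Attia and Koren [7], and Khaled and Jin [8] prove lower bounds for all algorithms that lack knowledge of the problem parameters. When the gradient bound is known, the resulting penalty is at most logarithmic. Our bounds concern a specific method, in the manner of the counterexamples for Adam [9], Muon [10] and AdaGrad [11].

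Several of our tools are borrowed. The expression $\log\bar r+r^2/(2\bar r^2)$ is an Azéma–Yor functional [12] of the squared distance. Replacing an adaptive step size by a predictable one is standard in analyses of AdaGrad [13]. Moving at right angles to the position, so that the norm evolves deterministically, is familiar from the game of Kohn and Serfaty [14]. Proposition 2 hides the true gradient in a rare outcome, as in [6, 9].

## 5 Limitations and Outlook

Our results describe worst cases over long horizons, and we have not optimized the constants. They do not contradict the empirical performance reported in [1]. The examples behind Theorems 2 and 3 have persistent, position-dependent noise along an unbounded solution set, and Theorem 3 also uses a constraint. Nonnegative convex sample losses exclude noise along such flat directions, so better rates may hold for them.

Theorems 1 and 2 match in $T$ and $\delta$, but they leave a factor of $\log_+(d_0/r_\epsilon)$. We have also not determined the exact dependence on $\gamma$.

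## A Useful Martingale Facts

Let $N_T=\sum_{t<T}Y_t$ be a martingale with $|Y_t|\le k_t$, where $(k_t)$ is a bounded deterministic sequence.

**(F1)** If $\sum_tk_t^2<\infty$, then $N_T$ converges almost surely. If $m_t\uparrow\infty$ and $\sum_tk_t^2/m_t^2<\infty$, then $N_T=o(m_T)$ almost surely [15, Chapter 2].

**(F2)** If $m_T\to\infty$ is deterministic and $\sum_{t<T}Y_t^2/m_T\to1$ in probability, then $N_T/\sqrt{m_T}\Rightarrow\mathcal N(0,1)$ [15, Theorem 3.2].

**(F3)** If $W_T=\sum_{t<T}\mathbb E_tY_t^2\to\infty$ almost surely, then $\limsup_TN_T/\sqrt{2W_T\log\log W_T}=1$ almost surely [16].

## B Proofs for Section 3

### B.1 Proof of Proposition 1

Summing Lemma 1 gives

$$
\log\bar r_T\le V_1+\frac{c^2}2\log\frac T{\gamma^2}+\sum_{t=1}^{T-1}X_t,\qquad V_1=\log D+O(1).
$$

We have $|X_t|\le\|g_t\|/\sqrt{G_{t-1}}\le1/\gamma$ and $G_t\le2G_{t-1}/\gamma^2$. Hence $\sum_{t<T}X_t^2\le2\gamma^{-2}\log(T/\gamma^2)$.

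Take $s=\gamma/(2\sqrt{\log T})$. Since $e^{u-u^2}\le1+u$ for $|u|\le\frac12$ and $\mathbb E_tX_t\le0$, the process $\exp(s\sum X_t-s^2\sum X_t^2)$ is a supermartingale. With probability at least $1-\delta$, therefore,

$$
\sum_{t<T}X_t\le s\sum_{t<T}X_t^2+\frac{\log(1/\delta)}s=O(\sqrt{\log T}).
$$

Thus $\bar r_T\le D\,T^{c^2/2}e^{O(\sqrt{\log T})}$. Substituting into (2) and (3) completes the proof. ∎

### B.2 Proof of Lemma 2

We prove by induction that at each time $t>n$ the active index satisfies $1\le j\le J$ and:

1. $\|w_j\|=\kappa\mu_j$, while $\|w_i\|\le\kappa\mu_i$ for $i<j$ and $w_i=0$ for $i>j$;
2. $\lambda_t\le\mu_j^2$;
3. $\lambda_t\le e^{14}\log T$.

Properties 2 and 3 also hold at $t=n$, where $j=0$ and all blocks are zero.

*Subgradients.* From time $n$ on, $v=v_n\ge1$. So $f(x_n)=\kappa$ and $s_n\in\partial f(x_n)$. Step $n$ sets $y=1-\kappa\eta_n\in[\frac12,1)$, and no later step changes $y$. For $t>n$, property 1 then gives $f(x_t)=\kappa$ and $s_t\in\partial f(x_t)$.

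*Norms.* We have $\|s_t\|^2\le1/\lambda_t$. This follows from property 2 when $j\ge1$, and from $\kappa\eta_n\le1$ when $j=0$. A staying step has $\|s_t\|^2+\|p_t\|^2=2/\lambda_t$. A switching step has $\|p_t\|^2\le4\mu_{j+1}^2/\mu_j^4=4b_t$. The four components of $g_t$ are orthogonal, so $1-\beta_t^2\le3/\lambda_t+4b_t<1$.

*Property 1.* For $j\ge1$, the mean moves $w_j$ toward zero by $\eta_t/\mu_j\le\kappa\mu_j$. After a staying step, the squared norm of block $j$ is

$$
(\kappa\mu_j-\eta_t/\mu_j)^2+\eta_t^2(2/\lambda_t-\mu_j^{-2})=\kappa^2\mu_j^2.
$$

After a switch, block $j+1$ has norm $\eta_t\mu_{j+1}/\lambda_t=\kappa\mu_{j+1}$.

*Property 2.* By (1), $\lambda_{t+1}\le2\lambda_t$. This is at most $\mu_j^2$ after a staying step, and at most $2\mu_j^2\le\mu_{j+1}^2$ after a switch.

*Property 3.* A gambling step has $\lambda_{t+1}\le2\Lambda\le e^{14}\log T$. In a coasting step, $p_t$ and $h_t$ are orthogonal to $x_t-x_0$. For $t>n$ we have $\langle s_t,x_t-x_0\rangle=\kappa\ge\iota_t|q_t|$, and for $t=n$ both $\langle s_t,x_t-x_0\rangle$ and $q_t$ vanish. Hence $\langle g_t,x_t-x_0\rangle\ge0$. This gives $\bar r_{t+1}^2\le(1+\theta_t^2)\bar r_t^2$, which is equivalent to $\lambda_{t+1}\le\lambda_t$.

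Finally, $\mu_J^2\ge\lambda_*^{2/\delta}\ge2e^{14}\log T$, so no step switches from index $J$. ∎

### B.3 Proof of Proposition 2

Work in $\mathbb R^{T+1}$ with basis $e_0,\dots,e_T$ and $x_0=e_0$. Consider the nominal gradients $g_t^\circ=-2^{t-T-4}e_{t+1}$ for $t<T$, whose norms sum to at most $1/16$. They produce the iterates $x_t^\circ=\sum_{i\le t}\ell_ie_i$, where $\ell_0=1$ and $\ell_1=r_\epsilon$. Since $G_t\le\frac43\|g_t^\circ\|^2$, we have $\ell_{t+1}^2\ge\frac34\sum_{i=1}^t\ell_i^2$, so $\ell_t$ grows geometrically. Define

$$
f(x)=\kappa\max\Big\{0,\ \max_{i:\,\ell_i\ge1}\frac{\langle e_i,x\rangle}{\ell_i}\Big\}.
$$

Then $d_0=1$. A subgradient at $x_t^\circ$ is $s_t=\kappa e_t/\ell_t$ if $\ell_t\ge1$, and $s_t=\kappa e_0$ otherwise. Thus $\sum_t\|s_t\|=O(\kappa\log_+(1/r_\epsilon))$. We choose $\kappa=\Omega(1/\log_+(1/r_\epsilon))$ so that this sum is at most $1/16$.

Let $\pi_t=2\|s_t-g_t^\circ\|$. At $x_t^\circ$, the oracle returns $g_t^\circ+(s_t-g_t^\circ)/\pi_t$ with probability $\pi_t$, and $g_t^\circ$ otherwise. Elsewhere it returns a subgradient. It is unbiased and has norm at most one. With probability at least $1-\sum_t\pi_t\ge3/4$, DoG follows the nominal path. On the convex hull of that path $\langle e_0,x\rangle=1$, so $f\ge\kappa$. ∎

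### B.4 Proof of Proposition 3

Constants in this proof may depend on $c$ and $r_\epsilon$. Let $\sigma_t\in\{-1,0,1\}$ be the $z$-component of $-g_t$. Put $u_t=z_t/\bar r_t$ and $u_t'=z_{t+1}/\bar r_t=u_t+\theta_t\sigma_t$, and define $M_T=\sum_{t<T}\theta_tu_t\sigma_t$.

The initial descent to $y=0$ takes finitely many steps, since $\eta_t\ge\theta_tr_\epsilon$. An upward kick at time $t$ sets $y_{t+1}=\eta_t$. By (1), $\eta_{t+1}+\eta_{t+2}>\eta_t$, so $y$ returns to zero within two more steps. After the initial descent, at least one of any three consecutive iterates therefore has $y=0$. Also $|y_{t+1}-1|\le1+2\eta_t$ for all $t$.

**Step 1: two expansions of $\log\bar r_T$.** For $k\in\{2,4\}$,

$$
\log\frac{\bar r_{t+1}}{\bar r_t}+\frac{u_{t+1}^k-(u_t')^k}k=\int_{\bar r_t}^{\bar r_{t+1}}\Big(1-\frac{z_{t+1}^k}{r^k}\Big)\frac{dr}r.
$$

If the interval is nontrivial, then $\bar r_{t+1}\le|z_{t+1}|+1+2\eta_t$ and $|z_{t+1}|\le(1+\theta_t)\bar r_t$. So the bracket is $O(\theta_t+1/r)$ on the interval. Summing over $t$ gives, with a deterministic implied constant,

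$$
\log\bar r_T=\frac1k\sum_{t<T}\big((u_t')^k-u_t^k\big)+O(1+E_T),\qquad E_T:=\sum_{t<T}\theta_t\log\frac{\bar r_{t+1}}{\bar r_t}.
$$

By (1), $E_T=O(\log T)$ surely. By (F1), $M_T=o(\log T)$ almost surely. The case $k=2$ now shows that $\log\bar r_T=O(\log T)$, both in expectation and almost surely.

Each dyadic block $[N,2N)$ then contributes $O(N^{-1/2}\log N)$ to $E_T$, so $E_T=O(1)$ almost surely. Applying (F1) to $\sum_t\theta_tu_t^3\sigma_t$ in the case $k=4$, we obtain

$$
\log\bar r_T=M_T+\frac12\sum_{t<T}\theta_t^2\sigma_t^2+O(1)=\frac32\sum_{t<T}\theta_t^2u_t^2\sigma_t^2+o(\log T). \tag{7}
$$

**Step 2: $z_t$ is rarely small.** We have $\mathbb E_t\sigma_t^2\ge\frac12\mathbf 1\{y_t=0\}$. By (F1) and (7), $\log\bar r_T\ge(c^2/12-o(1))\log T$. With $\alpha=c^2/30$, it follows that $\bar r_t\ge t^{2\alpha}$ for all large $t$.

Fix a block $[N,2N)$. Let $h=N^{-\alpha}$, so that $\theta_t\le h$ on the block, and let $\phi(u)=\sqrt{u^2+h^2}$. This function is convex and 1-Lipschitz, with $\phi''\ge1/(12h)$ on $[-2h,2h]$. Therefore

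$$
\mathbb E_t\phi(u_t')-\phi(u_t)\ge\frac{\theta_t^2}{48h}\mathbf 1\{y_t=0,\ |u_t|\le h\}.
$$

We also have $\phi(u_t')-\phi(u_{t+1})\le2\log(\bar r_{t+1}/\bar r_t)$. Summing over the block yields

$$
\mathbb E\sum_{t=N}^{2N-1}\theta_t^2\mathbf 1\{y_t=0,\ |u_t|\le t^{-\alpha}\}\le48h\Big(1+2\,\mathbb E\log\frac{\bar r_{2N}}{r_\epsilon}\Big)=O(N^{-\alpha}\log N).
$$

These bounds are summable over dyadic $N$, so the full series is finite almost surely.

**Step 3: conclusion.** For large $t$ with $|u_t|>t^{-\alpha}$, we have $|z_t|\ge t^\alpha$ and hence $p(z_t)=O(\log^{-2}t)$. Together with Step 2, this gives

$$
\sum_t\theta_t^2\,p(z_t)\mathbf 1\{y_t=0\}<\infty\quad\text{almost surely.}
$$

By (F1), the sum of $\theta_t^2$ over kicks is then finite. Each kick accounts for at most three steps with $\sigma_t=0$, so $\sum_{t<T}\theta_t^2\sigma_t^2=c^2\log T+O(1)$.

The first equality in (7) now gives the claimed expansion of $\log\eta_T$. The second gives

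$$
\sum_{t<T}(M_{t+1}-M_t)^2=\Big(\frac{c^2}3+o(1)\Big)\log T.
$$

By (F1), the sum of the conditional variances has the same asymptotics. The remaining claims follow from (F2) and (F3). ∎

### B.5 Proof of Theorem 3

We first show that the step size varies slowly. For large $N$, the sum of $\theta_t^2$ over $[N/\log^3N,\,2N]$ is at most $4\log\log N$. By the maximal Azuma inequality, $M$ moves by more than $4\log\log N$ from its value at the start of this interval with probability at most $2/\log^2N$. These probabilities are summable over dyadic $N$. The Borel–Cantelli lemma and Proposition 3 give, almost surely,

$$
\max_{T/\log^2T\le s\le T}\Big(\Big|\log\frac{\eta_s}{\eta_T}\Big|+\log\frac{\bar r_T}{\bar r_s}\Big)=O(\log\log T). \tag{8}
$$

Next we count the upward kicks during $[t/2,t-2]$. There are $\Omega(t)$ visits to $y=0$ in this interval. Since $\log\bar r_t=O(\log t)$, each visit yields an upward kick with conditional probability $\Omega(\log^{-2}t)$. By (F1), the count differs from the sum of these probabilities by $o(t^{2/3})$. So for all large $t$ there are $\Omega(t/\log^2t)$ upward kicks. One at time $s$ gives $y_{s+1}=\eta_s$.

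Now take $t=\tau$ for the output $\bar x_\tau$, and $t=T$ for the others. By (2), $t/2\ge T/\log^2T$ for all large $T$. Each $x_s$ with $t/2\le s<t$ has weight at least $1/(t(\log T)^{O(1)})$ in $\hat x_T$. For the weighted averages this follows from (8), because the weight is at least $\bar r_s/(t\bar r_t)$.

All $y_s$ are nonnegative, so the kick count and (8) give $f(\hat x_T)\ge\eta_T/(\log T)^{O(1)}$. The other claims follow from Proposition 3, since $\log\log T=o(\sqrt{\log T})$. ∎
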